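\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
Prescribing the effect of the damping constant on the energy decay for a second order evolution equation with convex potential in infinite dimension
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:} Let $\Phi$ be a smooth convex function which attains its minimum on a Hilbert space. May proved that, for $K>3$, the energy $W$ of every solution to
\[
x''(t)+\frac{K}{t}x'(t)+\nabla\Phi(x(t))=0
\]
is $o(t^{-2})$, and asked how the rate depends on $K$. Let $r_\Phi(K)$ be the supremum of the numbers $c$ such that every solution satisfies $W(t)=O(t^{-c})$. We determine all the functions $r_\Phi$ produced by nonconstant potentials with Lipschitz gradient on a separable infinite dimensional space. They are the functions with $2\leq r(K)\leq 2K$ whose strict sublevel sets are analytic (Suslin) sets. In particular, every Borel function within these bounds occurs. We also construct a single potential on such a space for which every solution has $W(t)=O(t^{-2K})$ when $K>3$ is rational, whereas a prescribed improvement of $o(t^{-2})$ fails for some solution when $K>3$ is irrational.\medskip

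\noindent\textbf{keywords}: vanishing damping, energy function, decay exponent, convex function, lower bounds, analytic sets.\medskip

\section{Introduction and statement of the results}

Throughout, $\mathcal H$ is a real Hilbert space and $\Phi:\mathcal H\to\mathbb R$ is a convex function of class $C^1$ which attains its minimum. Su, Boyd and Cand\`es \cite{SBC} proposed the equation
\begin{equation}
x''(t)+\frac Kt x'(t)+\nabla\Phi(x(t))=0 \label{E}
\end{equation}
as a model of Nesterov's accelerated gradient method. The energy of a solution is the nonincreasing function
\[
W(t)=\frac12\|x'(t)\|^2+\Phi(x(t))-\min\Phi .
\]
Sharpening a theorem of Attouch, Chbani, Peypouquet and Redont \cite{ACPR}, May \cite{May} obtained the next statement.

\begin{theorem}[May]\label{thM}
If $K>3$, each solution to (\ref{E}) tends weakly to a minimizer of $\Phi$, and $W(t)=o(t^{-2})$ as $t\to+\infty$.
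\end{theorem}

The paper \cite{May} closes with two questions. The first concerns the case $K=3$, where convergence of the trajectories is now known \cite{JR,BFN}. The second, which is our subject, asks what influence $K$ has on the rate at which $W$ decays.

We call $\Phi$ \emph{admissible} if, in addition, it is nonconstant and $\nabla\Phi$ is globally Lipschitz. Solutions then extend uniquely to $]0,+\infty[$, and we consider them on $[1,+\infty[$. For $K>3$ we set
\[
r_\Phi(K)=\sup\{c:\ W(t)=O(t^{-c})\text{ for every solution to (\ref{E})}\},
\]
where the implied constant may depend on the solution. From $W'=-\frac Kt\|x'\|^2$ we get
\begin{equation}
(t^{2K}W(t))'=2Kt^{2K-1}\big(\Phi(x(t))-\min\Phi\big)\geq0. \label{id}
\end{equation}
So no nonconstant solution has an energy decaying faster than $t^{-2K}$ (see also \cite{CEG}), and $2\leq r_\Phi(K)\leq2K$.

The exponents known for special classes of potentials do not decrease with $K$. Strong convexity gives the exponent $2K/3$ \cite{ACPR}. Under flatness and growth conditions modelled on $|x|^p$, Aujol, Dossal and Rondepierre \cite{ADR} found the optimal exponents $2pK/(p+2)$ and $2p/(p-2)$, in suitable ranges of $p$ and $K$. One might therefore expect $r_\Phi$ to be monotone, or at least continuous. We show that in infinite dimension it obeys no law other than the two bounds above and a measurability condition. Recall that a subset of $\mathbb R$ is \emph{analytic} if it is the projection of a Borel subset of $\mathbb R\times Y$ for some Polish space $Y$. All Borel sets are analytic.

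\begin{theorem}\label{thA}
Let $\mathcal H$ be separable and infinite dimensional, and let $r:\,]3,+\infty[\,\to\mathbb R$. There is an admissible $\Phi$ on $\mathcal H$ with $r_\Phi=r$ if and only if $2\leq r(K)\leq2K$ for all $K>3$ and the set $\{K:r(K)<c\}$ is analytic for every $c\in\mathbb R$.
\end{theorem}

For instance, $r_\Phi(K)=2+12/K$ for some $\Phi$, so that every increase of the damping lowers the exponent. Our second result goes beyond the scale of powers: the two extreme behaviors can alternate along any analytic set.

\begin{theorem}\label{thB}
Let $\mathcal H$ be separable and infinite dimensional, let $A\subset\,]3,+\infty[$ be analytic, and let $f$ be a positive function on $[1,+\infty[$ with $f(t)=o(t^{-2})$. There is an admissible $\Phi$ on $\mathcal H$ such that:
\begin{enumerate}
\item[i)] if $K\in A$, some solution to (\ref{E}) satisfies
\[
\limsup_{t\to+\infty}\frac{\Phi(x(t))-\min\Phi}{f(t)}=+\infty;
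\]
\item[ii)] if $K>3$ and $K\notin A$, then $t^{2K}W(t)$ has a finite positive limit for every nonconstant solution to (\ref{E}).
\end{enumerate}
\end{theorem}

One may take for $A$ the irrational numbers greater than $3$, a single point, or the complement of a single point.

\begin{remark}
The closest earlier lower bounds are those of Siegel and Wojtowytsch \cite{SW} and of Yang et al.\ \cite{Y}. The former show that the integrability of $t(\Phi(x(t))-\min\Phi)$ is essentially sharp for a quadratic function on a Hilbert space. The latter exclude a universal improvement of the little-$o$ estimate for the discrete algorithm. The device of placing slow episodes at widely separated times appears in both works, and we use it too. The additional difficulty here is to rule out such episodes for all solutions when $K\notin A$, while keeping them for the same potential when $K\in A$.
\end{remark}

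\begin{remark}
Our potentials have the form $\Phi(x)=\frac12\|[Bx-d]_+\|_{\ell^2}^2$, where $B:\mathcal H\to\ell^2$ is bounded and linear, $d\in\ell^2$, and $[\,\cdot\,]_+$ is the coordinatewise positive part. The slow solutions have specially chosen initial positions and velocities, and they are slow along a sparse sequence of times.
\end{remark}

\section{Proof of Theorems \ref{thA} and \ref{thB}}

Both theorems come from one construction. Its data are analytic sets $A_j\subset\,]3,+\infty[$ and positive functions $f_j(t)=o(t^{-2})$, $j\geq1$, which we specify in the last subsection.

The space will be the sum of a line and of a sequence of planes. In the $n$-th plane, a weak ramp sets the particle in motion around a time $T_n$. The particle overshoots the foot of the ramp by a proportion which depends on $K$. Its stopping point therefore records $K$, provided that it started from the top, and the second coordinate of the plane records that it did. Stiff walls keep the particle off the later ramps unless it has stopped near a prescribed point. The line carries the variable which is projected away in the description of an analytic set.

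\subsection{A planar model}
On $\mathbb R^2$, with Euclidean norm $|\cdot|$, let $e=(1,0)$ and
\[
\psi(\xi,\eta)=\tfrac12[\xi]_+^2+\tfrac12[\xi-\eta-1]_+^2 .
\]
Let $K>3$ and $\delta\in[0,1]$, and let either $\sigma>0$, $\lambda\geq0$, or $\sigma=\lambda=0$. Define $Z=(\xi,\eta)$ by $Z=(1+\delta,0)$ on $[0,\sigma]$ and by the Volterra equation
\begin{equation}
Z'(s)=-\int_\sigma^s(u/s)^K\,\nabla\psi\big(Z(u)-\lambda u^{1-K}e\big)\,du,\qquad s>\sigma. \label{Z}
\end{equation}
Then $Z(s)-\lambda s^{1-K}e$ solves (\ref{E}) with the potential $\psi$ for $s\geq\sigma$, $s>0$. We write $Z_{K,\delta}$ when $\sigma=\lambda=0$. Since $\nabla\psi=[\xi]_+(1,0)+[\xi-\eta-1]_+(1,-1)$, the function $\xi$ is nonincreasing and $\eta$ is nondecreasing. In particular
\begin{equation}
\xi\leq1+\delta,\qquad\eta\geq0,\qquad\xi-\eta\leq1+\delta. \label{mon}
\end{equation}

\begin{lemma}\label{plane}
(a) $Z_{K,\delta}(s)$ has a limit $P=(\xi^*,\eta^*)$ with $\xi^*<0$. If $\delta>0$, then $\eta^*>0$ and there is $\kappa\in\,]0,1]$ such that $\eta-\eta^*+\kappa(\xi-\xi^*)\leq0$ along $Z_{K,\delta}$.

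(b) If $(K,\delta,\sigma,\lambda)\to(K_0,\delta_0,0,0)$ with $K_0>3$, then $Z\to Z_{K_0,\delta_0}$ uniformly on $[0,+\infty[$.
\end{lemma}

\begin{proof}
If $\xi(S)<0$, the integrand in (\ref{Z}) vanishes for $u\geq S$, and so
\begin{equation}
Z(s)=Z(S)+\frac{S}{K-1}\big(1-(S/s)^{K-1}\big)Z'(S),\qquad s\geq S. \label{coast}
\end{equation}
Such an $S$ exists for $Z_{K,\delta}$. Otherwise $\xi\geq0$, and (\ref{Z}) gives $\xi'\leq-s\xi/(K+1)$, so that $\xi$ decays faster than any power. But $s^K\xi'$ is negative and nonincreasing, whence $\xi(s)\geq cs^{1-K}$ for $s\geq1$ with $c>0$, a contradiction. Thus $P$ exists and $\xi^*<0$. If $\delta>0$, then $\xi'<0<\eta'$ on $]0,+\infty[$. The quotient $(\eta^*-\eta)/(\xi-\xi^*)$ is then positive and continuous on $[0,+\infty[$, and constant for large $s$ by (\ref{coast}). This proves (a).

By (\ref{mon}), the parameters $\sigma$ and $\lambda$ change the force by at most a constant times $\mathbf 1_{[0,\sigma]}(u)+\min(1,\lambda u^{1-K})$, which tends to $0$ in $L^1$ on bounded intervals. By Gronwall's inequality, $Z$ and $Z'$ converge uniformly on bounded intervals. Formula (\ref{coast}), with an $S$ chosen for $Z_{K_0,\delta_0}$, now gives (b).
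\end{proof}

For $\delta=0$ we have $Z_{K,0}=(\phi_K,0)$, where
\[
\phi_K''+\frac Ks\phi_K'+[\phi_K]_+=0,\qquad\phi_K(0)=1,\quad\phi_K'(0)=0 .
\]
Put $\mu(K)=-\lim_{s\to+\infty}\phi_K(s)$. Lemma \ref{mu}, placed at the end of the paper, shows that $0<\mu<1$ and that $\mu$ is strictly decreasing.

A \emph{cell} centered at $(K_0,q_0)\in\,]3,+\infty[\,\times\,]0,1[$ consists of the following choices. First take $\delta\in\,]0,\frac1{10}]$ so small that the limit $P$ of $Z_{K_0,\delta}$ satisfies
\[
-1\leq\xi^*<0<\eta^*\leq\tfrac12 .
\]
This is possible because $P\to(-\mu(K_0),0)$ as $\delta\to0$. With $\kappa$ from Lemma \ref{plane}, set
\[
\varepsilon=\min(\delta,\kappa|\xi^*|/40),\qquad D(\xi,\eta)=\eta-\eta^*+\kappa(\xi-\xi^*/2).
\]
Along $Z_{K_0,\delta}$ we have $D\leq-20\varepsilon$ and $|Z_{K_0,\delta}-P|\leq4$. By Lemma \ref{plane}(b), we can take $\alpha\in\,]0,\exp(-1/\varepsilon)]$ such that, whenever $|K-K_0|\leq\alpha$, $0<\sigma\leq\alpha$ and $0\leq\lambda\leq\alpha$,
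\begin{equation}
\begin{gathered}
D(Z(s))\leq0\quad\text{and}\quad|Z(s)-P|\leq5\quad\text{for }s\geq0,\\
|Z(s)-P|\leq\varepsilon\quad\text{for }s\geq1/\alpha .
\end{gathered}\label{cell}
\end{equation}
Note that $\alpha\leq\varepsilon\leq\delta$. Let $\chi(u)=1/\log(1/u)$ for $0<u<1$. We attach to the cell two subsets of $]3,+\infty[\,\times\mathbb R$:
\begin{align*}
U&=\{(K,q):\ |K-K_0|<\alpha,\ |q-q_0|<\alpha\},\\
V&=\{(K,q):\ |\xi^*+(1+\eta^*)\mu(K)|\leq7\chi(4\delta),\ |q-q_0|\leq4\delta\}.
\end{align*}
Since $\mu$ is strictly decreasing, $V$ lies in any given neighborhood of $(K_0,q_0)$ once $\delta$ is small enough.

\subsection{The potential}

\begin{lemma}\label{cover}
There are sets $G_j\subset\,]3,+\infty[\,\times\,]0,1[$ with first projection $A_j$, a sequence of cells with $\delta_n\to0$, and labels $j(n)\geq1$, such that:
\begin{enumerate}
\item[i)] each point of $G_j$ lies in $U_n$ for infinitely many $n$ with $j(n)=j$;
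\item[ii)] if a point lies in $V_n$ for infinitely many $n$, then all these $n$ have the same label $j$, and the point belongs to $G_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take disjoint open intervals $J_j\subset\,]0,1[$. An analytic subset of $]3,+\infty[$ is the projection of a closed subset of $]3,+\infty[\,\times\mathbb N^{\mathbb N}$ \cite[Section 14]{Ke}, and $\mathbb N^{\mathbb N}$ is homeomorphic to $J_j\setminus\mathbb Q$. Hence $A_j$ is the projection of a set $G_j=\bigcap_{i\geq1}O_{ji}$, where the $O_{ji}\subset\,]3,+\infty[\,\times J_j$ are open and decrease with $i$. Adding $]3+i,+\infty[\,\times J_j$ to $O_{ji}$, we may suppose them nonempty.

Write $O_{ji}$ as a union of compact sets $Q_{jil}$, $l\geq1$, having open neighborhoods $N_{jil}\subset O_{ji}$ such that each point lies in $N_{jil}$ for only finitely many $l$. Cover $Q_{jil}$ by the sets $U$ of finitely many cells with $V\subset N_{jil}$ and $\delta\leq1/(j+i+l)$, and give these cells the label $j$. Enumerate all the cells so obtained, keeping repetitions. Property i) is clear. A point as in ii) determines $j$ through its second coordinate. It lies in only finitely many of the sets $V$ chosen for a given $i$, so it belongs to infinitely many $O_{ji}$, and hence to $G_j$.
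\end{proof}

The objects of the $n$-th cell carry the index $n$, and its center is $(K_n,q_n)$. Let $T_0=1$ and $w_0=1/100$. For $n\geq1$, put $M_n=(\alpha_nw_{n-1})^{-n}$ and choose $T_n$ so large that
\begin{equation}
\log T_n\geq M_n^3,\qquad b_n\leq M_n^{-3},\qquad\text{where } w_n=f_{j(n)}(T_n),\ \ b_n=T_n\sqrt{w_n}. \label{grow}
\end{equation}
We shall freely use the consequences
\begin{gather*}
w_n\leq T_n^{-2},\qquad w_n\leq b_n\leq w_{n-1}^3,\qquad T_n\geq w_{n-1}^{-3}\geq2T_{n-1},\\
1/\varepsilon_n\leq1/\alpha_n\leq M_n\leq T_n .
\end{gather*}

Identify $\mathcal H$ with the space of square summable sequences $x=(y,x_1,x_2,\dots)$, where $y\in\mathbb R$ and $x_n\in\mathbb R^2$. Write $X_n=(\xi_n,\eta_n)=x_n/b_n$. The \emph{walls} of the $n$-th cell are the three affine functions
\begin{equation}
D_n(X_n),\qquad\xi_n-\eta_n-1-2\delta_n\pm(y-q_n), \label{w1}
\end{equation}
and, if $n\geq2$, the four affine functions
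\begin{equation}
\xi_n-\eta_n-3\pm\frac{\xi_{n-1}-\xi_{n-1}^*}{\varepsilon_{n-1}},\qquad
\xi_n-\eta_n-3\pm\frac{\eta_{n-1}-\eta_{n-1}^*}{\varepsilon_{n-1}}. \label{w2}
\end{equation}
With $g$ running over these walls, define
\[
\Pi_n=\frac{b_n^2}2\sum_g[g]_+^2,\qquad\Pi=\sum_n\Pi_n,\qquad R_n=w_n\psi(X_n),\qquad\Phi=\Pi+\sum_nR_n .
\]

Thus the $n$-th cell contributes at most seven terms $\frac12[\ell]_+^2$, with $\ell=b_ng$, and two terms $\frac12T_n^{-2}[\ell]_+^2$, with $\ell=b_n\xi_n$ or $\ell=b_n(\xi_n-\eta_n-1)$. In each case
\begin{equation}
\nabla\ell=\nu+\omega,\qquad\nu\in\{(1,0),(1,-1),(\kappa_n,1)\},\qquad\|\omega\|\leq\theta_n. \label{normal}
\end{equation}
Here $\nu$ lies in the $n$-th plane, $\omega$ lies in the preceding plane or on the $y$-axis, $\theta_1=b_1$, and $\theta_n=b_n/(\varepsilon_{n-1}b_{n-1})$ for $n\geq2$. We have $\theta_n\leq w_{n-1}$, so $\sum\theta_n\leq1/50$. At the point given by $y=\frac12$ and $X_n=P_n$ for all $n$, each $\ell$ of the $n$-th cell has a value in $[-5b_n,0]$. It follows that $\Phi=\frac12\|[Bx-d]_+\|^2$ with $B$ bounded and $d\in\ell^2$. Hence $\Phi$ is admissible and $\min\Phi=0$.

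Let $p$ be the largest positive part of a wall of the $n$-th cell at a given point. By (\ref{w1}), $\xi_n-\eta_n\leq1+2\delta_n+p$, and $\eta_n\leq\frac12+p$ if $\xi_n>0$. Therefore, with an absolute constant $C$,
\begin{equation}
R_n\leq C(w_n+\Pi_n)\quad\text{on }\mathcal H. \label{ramp}
\end{equation}

\subsection{Existence of slow solutions}

\begin{lemma}\label{slow}
If $K\in A_j$, there is a solution to (\ref{E}) such that $\Phi(x(T_n))\geq f_j(T_n)/8$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Choose $q$ with $(K,q)\in G_j$. The set $\mathcal N$ of indices $n\geq K$ with $j(n)=j$ and $(K,q)\in U_n$ is infinite. Let $L_n=M_n$ for $n\geq K$, and $L_n=0$ otherwise. For $n\in\mathcal N$, let $Z_n$ be given by (\ref{Z}) with $\delta=\delta_n$, $\sigma=1/T_n$ and $\lambda=L_nT_n^{1-K}$. Then $\lambda\leq\sigma\leq\alpha_n$, so (\ref{cell}) applies. For $n\notin\mathcal N$, let $Z_n\equiv P_n$. For $t\geq1$ set
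\[
y(t)=q,\qquad X_n(t)=Z_n(t/T_n)-L_nt^{1-K}e .
\]
Each $x_n=b_nX_n$ solves (\ref{E}) with the potential $R_n$. On bounded intervals, $x_n$ and its first two derivatives are $O(b_nM_n)$, so $x$ is a $C^2$ curve in $\mathcal H$. It solves (\ref{E}) with the potential $\Phi$ provided that all walls are nonpositive along it.

For the walls (\ref{w1}), this follows from (\ref{cell}), (\ref{mon}) and $|q-q_n|\leq\delta_n$ if $n\in\mathcal N$. If $n\notin\mathcal N$, it follows from $D_n(P_n)<0$, $\xi_n^*-\eta_n^*<0$ and $|q-q_n|<1$. As for the walls (\ref{w2}), we always have $\xi_{n+1}-\eta_{n+1}\leq2-L_{n+1}t^{1-K}$, so it is enough to check that
\[
|X_n(t)-P_n|\leq\varepsilon_n(1+L_{n+1}t^{1-K}).
\]
The left side vanishes for $n<K$. For $n\geq K$, it is at most $\varepsilon_n+(5(T_n/\alpha_n)^{K-1}+M_n)t^{1-K}$ by (\ref{cell}), and
\[
\frac{5(T_n/\alpha_n)^{K-1}+M_n}{\varepsilon_n}\leq6T_n^{2K-1}\leq w_n^{-K}\leq M_{n+1}.
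\]

Finally, let $n\in\mathcal N$. By (\ref{Z}) and (\ref{mon}), the derivative of the first coordinate of $Z_n$ is at least $-(1+2\delta_n)s/4$. Hence $\xi_n(T_n)\geq\frac78-\alpha_n\geq\frac12$, and $R_n(x(T_n))\geq w_n/8$.
\end{proof}

\subsection{Estimates for all solutions}
In this subsection and the next, $K>3$ and a solution $x$ are fixed. The letter $C$ denotes constants which may depend on $\Phi$, $K$, $x$ and on the exponent $\rho$ introduced below, but not on $n$ or on time. Functions on $\mathcal H$ are evaluated along $x$.

\begin{lemma}\label{est}
For $t\geq1$ and $n\geq1$,
\begin{equation}
\int_t^{2t}\Pi\,ds\leq Ct^{1/3}W(t),\qquad\int_t^{2t}R_n\,ds\leq CT_nW(t). \label{share}
\end{equation}
For $n\geq0$, $t\geq T_n$ and $S\geq1$,
\begin{gather}
W(t)\leq C\big((T_n/t)^{2K}W(T_n)+w_{n+1}\big), \label{decay}\\
\int_{ST_n}^{+\infty}\|x'\|\,ds\leq C\big(S^{-2}T_n\sqrt{W(T_n)}+w_n^3\big). \label{tail}
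\end{gather}
In particular, $x(t)$ has a strong limit $x(\infty)$.
\end{lemma}

\begin{proof}
We have $\nabla\Phi=\sum_\ell a_\ell\nabla\ell$, where $a_\ell=[\ell]_+$ for a wall and $a_\ell=T_n^{-2}[\ell]_+$ for a term of $R_n$. Let $I_n$ be the sum of the numbers $\int_t^{2t}a_\ell\,ds$ over the terms of the $n$-th cell. The sequence $I=(I_n)$ belongs to $\ell^2$. Each vector $\nu$ in (\ref{normal}) has scalar product at least $1$ with $(2,1)$. Therefore
\[
\Big(\frac1{\sqrt5}-\frac1{50}\Big)\|I\|\leq\Big\|\int_t^{2t}\nabla\Phi\,ds\Big\|\leq(2+K)\sqrt{2W(t)},
\]
where the second inequality comes from integrating (\ref{E}). So $\|I\|\leq C\sqrt{W(t)}$. Each term of $R_n$ equals $\frac12a_\ell[\ell]_+$, and $[\ell]_+\leq T_n\sqrt{2W(t)}$ on $[t,2t]$. This gives the second part of (\ref{share}).

Let $a(s)\in\ell^2$ be the family of the $a_\ell$ belonging to walls. Then $\Pi=\frac12\|a\|^2$, and $a$ is $C\sqrt{W(t)}$-Lipschitz on $[t,2t]$. Divide $[t,2t]$ into intervals $J$ of equal length $h\in[\frac12t^{-1/3},t^{-1/3}]$. Since $a$ has nonnegative coordinates,
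\[
\sum_J\Big\|\int_Ja\Big\|^2\leq\Big\|\int_t^{2t}a\Big\|^2\leq\|I\|^2 .
\]
Comparing $a$ with its mean on each $J$, we obtain
\[
\int_t^{2t}\|a\|^2ds\leq\frac2h\|I\|^2+Cth^2W(t)\leq Ct^{1/3}W(t),
\]
which completes the proof of (\ref{share}).

Next, (\ref{id}) implies
\begin{equation}
4^KW(2t)\leq W(t)+\frac Ct\int_t^{2t}\Phi\,ds. \label{rec}
\end{equation}
Estimate $R_m$ by (\ref{share}) for $m\leq n$ and by (\ref{ramp}) for $m>n$. This yields
\[
4^KW(2t)\leq\big(1+Ct^{-2/3}+CT_n/t\big)W(t)+Cw_{n+1}.
\]
Along $t=2^iT_n$, $i\geq0$, the product of the factors in parentheses is bounded independently of $n$. Iterating, and using the monotonicity of $W$, we get (\ref{decay}).

By (\ref{decay}), $\|x'(t)\|\leq C((T_m/t)^3\sqrt{W(T_m)}+\sqrt{w_{m+1}})$ on $[T_m,T_{m+1}]$. So the left side of (\ref{tail}) is at most
\[
CS^{-2}T_n\sqrt{W(T_n)}+C\sum_{m>n}\big(T_m\sqrt{W(T_m)}+b_m\big).
\]
Again by (\ref{decay}), $T_m\sqrt{W(T_m)}\leq C(T_{m-1}^3T_m^{-2}+b_m)\leq Cw_{m-1}^3$, and (\ref{tail}) follows.
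\end{proof}

\subsection{The cells detect the damping constant}
Fix $\rho\in\,]2,2K[$ and put
\[
s_n=(2^nw_n)^{-1/(2K)}\geq1 .
\]
Call the $n$-th cell \emph{slow} if $w_n\geq T_n^{-\rho}$, and \emph{active} if $R_n(x(t))>0$ for some $t\geq s_n$.

\begin{lemma}\label{detect}
If infinitely many cells are both slow and active, then all but finitely many of them have the same label $j$, and $K\in A_j$.
\end{lemma}

\begin{proof}
By Lemma \ref{cover}, it suffices to prove that $(K,y(\infty))\in V_n$ for every sufficiently large $n$ which is slow and active. We consider such an $n$, and often omit it from the notation.

\emph{Step 1: the walls are almost respected.} For large $n$ we have $s_n^{2K}\geq2^{-n}T_n^2\geq w_{n-1}^{-K}\geq T_{n-1}^{2K}$. Hence (\ref{decay}), with the index $n-1$, gives
\begin{equation}
W(s_n)\leq C(2^nT_{n-1}^{2K}+1)w\leq Mw. \label{Wsn}
\end{equation}
Since $b_m\geq b$ for $m\leq n$, it follows that, for $t\geq s_n$,
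\begin{equation}
g(x(t))\leq\sqrt{2M}/T\leq\alpha\quad\text{for every wall $g$ of the cells }1,\dots,n. \label{ok}
\end{equation}

\emph{Step 2: each $X_m$ ends near $P_m$.} Take $t\geq s_n$ with $R_n(x(t))>0$. Either $\xi_n-\eta_n>1$, or $\xi_n>0$, in which case $D_n\leq\alpha$ gives $\eta_n\leq1$. In both cases $\xi_n-\eta_n\geq-3$. Now if $\xi_m-\eta_m\geq-3$ at time $t$, with $2\leq m\leq n$, then (\ref{w2}) and (\ref{ok}) give $|X_{m-1}-P_{m-1}|_\infty\leq7\varepsilon_{m-1}$. This in turn gives $\xi_{m-1}-\eta_{m-1}\geq-\frac32-14\varepsilon_{m-1}\geq-3$. By descending induction, $|X_m(t)-P_m|_\infty\leq7\varepsilon_m$ for all $m<n$. Letting $n\to+\infty$ through the slow active cells, we obtain
\begin{equation}
|X_m(\infty)-P_m|_\infty\leq7\varepsilon_m\quad\text{for all }m\geq1. \label{pass}
\end{equation}

\emph{Step 3: the solution is almost at rest well before $T$.} Let $\beta=\frac12(1+\frac\rho{2K})<1$. As the cell is slow, $\log(T^\beta/s_n)\geq(1-\beta)\log T$. By (\ref{ramp}),
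\[
W-R_n\leq\tfrac12\|x'\|^2+C\Pi+\sum_{m<n}R_m+Cw_{n+1}.
\]
The first three terms on the right have integral at most $CW(s_n)$ on $[s_n,+\infty[$ for the measure $dt/t$. This follows from $W'=-\frac Kt\|x'\|^2$, and from (\ref{share}) on dyadic intervals, because $s_n\geq T_{n-1}$. By (\ref{Wsn}) and (\ref{grow}), there is therefore $\tau\in[s_n,T^\beta]$ such that
\begin{equation}
(W-R_n)(\tau)\leq C\Big(\frac{M}{\log T}+w^2\Big)w\leq\alpha^2w. \label{rest}
\end{equation}
Then $W(\tau)\leq Cw$ by (\ref{ramp}). Put $\sigma=\tau/T$, $X_n(\tau)=(\xi^0,\eta^0)$ and $h=[\xi^0-\eta^0-1]_+$. We have $\sigma\leq\alpha$ and $\xi^0\leq C$, and $h\leq3\delta$ by (\ref{ok}). Moreover (\ref{Wsn}) gives
\begin{equation}
|X_n(t)-(\xi^0,\eta^0)|\leq\sqrt{2M}\,T^{\beta-1}\leq\alpha\quad\text{for }t\in[s_n,\tau]. \label{early}
\end{equation}

\emph{Step 4: the motion after $\tau$.} Let $\zeta=\xi^0\phi_K$ if $\xi^0>0$, and $\zeta\equiv\xi^0$ otherwise. In both cases
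\[
\zeta''+\frac Ks\zeta'+[\zeta]_+=0,\qquad0\leq-\zeta'(s)\leq C\min(s,s^{-3}).
\]
We claim that
\begin{equation}
|X_n(Ts)-(\zeta(s),\eta^0)|\leq\chi(h+\alpha)\quad\text{for all }s\geq\sigma. \label{approx}
\end{equation}
We use a relative energy. Let $e_n$ be the vector $e$ of the $n$-th plane, and set $Y(s)=x(Ts)/b$, $\xi(s)=\langle Y(s),e_n\rangle$, $\Psi=\Phi-\frac w2[\xi_n]_+^2\geq0$ and
\[
E(s)=\frac12\|Y'-\zeta'e_n\|^2+\frac1w\Psi(x(Ts))+\frac12(\xi-\zeta)^2 .
\]
Since $Y''+\frac KsY'+[\xi]_+e_n+\frac{T^2}b\nabla\Psi=0$, we find
\begin{align*}
E'={}&-\frac Ks\|Y'-\zeta'e_n\|^2+\big(\xi-[\xi]_+-\zeta+[\zeta]_+\big)(\xi'-\zeta')\\
&+\frac{T^2}b\zeta'\langle\nabla\Psi,e_n\rangle .
\end{align*}
The second term is at most $|\xi-\zeta||\xi'-\zeta'|\leq E$. By (\ref{normal}), only the walls of the next cell can contribute negatively to $\langle\nabla\Psi,e_n\rangle$, so this quantity is at least $-C\theta_{n+1}$. As $-C\leq\zeta'\leq0$, the last term is at most
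\[
C\theta_{n+1}T^2/b=Cb_{n+1}/(\varepsilon w)\leq Cw\leq C\alpha^2 .
\]
By (\ref{rest}), $E(\sigma)\leq C(h+\alpha)^2$. Gronwall's inequality then gives $E(s)\leq C(h+\alpha)^2\exp(s)$. For $S\geq1$, we use this bound on $[\sigma,S]$, and we use (\ref{tail}) with $W(T)\leq Cw$ on $[S,+\infty[$. The left side of (\ref{approx}) is thus at most
\[
|\zeta(\sigma)-\xi^0|+\int_\sigma^{+\infty}\|Y'-\zeta'e_n\|\,ds\leq C\big((h+\alpha)\exp(S/2)+S^{-2}\big).
\]
Take $S=\log(1/(h+\alpha))$. Since $h+\alpha\leq4\delta_n\to0$, the right side is at most $1/S$ for large $n$. This proves (\ref{approx}).

\emph{Step 5: the motion starts from the top of the ramp.} Suppose that $h=0$. The error in (\ref{approx}) is then $\chi(\alpha)\leq\varepsilon$, so (\ref{pass}) gives $\eta^0\geq\eta^*-8\varepsilon$. From $D(\xi^0,\eta^0)\leq\alpha\leq\varepsilon$ we deduce
\[
\kappa\xi^0\leq\kappa\xi^*/2+9\varepsilon\leq-11\varepsilon .
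\]
Hence $\zeta\equiv\xi^0\leq-11\varepsilon$. By (\ref{early}) and (\ref{approx}), $\xi_n\leq-10\varepsilon$ and $\eta_n\geq-9\varepsilon$ on $[s_n,+\infty[$. So $R_n$ vanishes there, although the cell is active. We conclude that $h>0$, that is,
\[
1<\xi^0-\eta^0\leq1+3\delta .
\]

\emph{Step 6: identification of $K$ and $y(\infty)$.} The last inequality, (\ref{w1}) and (\ref{ok}) give $|y(\tau)-q_n|\leq3\delta$. By (\ref{tail}) and $W(\tau)\leq Cw$, we have $|y(\infty)-y(\tau)|\leq Cb\leq\delta$. Thus $|y(\infty)-q_n|\leq4\delta$.

Write $\bar\chi=\chi(4\delta)\geq4\delta$. By (\ref{pass}) and (\ref{approx}),
\[
|\eta^0-\eta^*|\leq3\bar\chi,\qquad|\zeta(\infty)-\xi^*|\leq3\bar\chi .
\]
The first inequality yields $|\xi^0-1-\eta^*|\leq4\bar\chi$. In particular $\xi^0>0$ for large $n$, so $\zeta(\infty)=-\mu(K)\xi^0$. As $\mu(K)<1$, the second inequality yields $|\xi^*+(1+\eta^*)\mu(K)|\leq7\bar\chi$. Hence $(K,y(\infty))\in V_n$.
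\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{thA}]
For the necessity, let $\Phi$ be any admissible potential. The bounds on $r_\Phi$ were noted in the introduction. Since $W$ is nonincreasing, $r_\Phi(K)<c$ holds if and only if $\sup_{m\geq1}m^{c'}W(m)=+\infty$ for some solution and some rational $c'<c$, where $m$ runs over the integers. Each $W(m)$ depends continuously on $(K,x(1),x'(1))$. So $\{r_\Phi<c\}$ is the projection of a Borel subset of $]3,+\infty[\,\times\mathcal H^2$, and it is analytic.

Conversely, let $r$ satisfy the conditions. Enumerate the rational numbers greater than $2$ as $(c_j)$, and construct $\Phi$ from $A_j=\{r<c_j\}$ and $f_j(t)=t^{-c_j}$. Fix $K>3$. By Lemma \ref{slow}, $r_\Phi(K)\leq c_j$ whenever $r(K)<c_j$. Hence $r_\Phi(K)\leq r(K)$, with equality if $r(K)=2$.

If $r(K)>2$, take $\rho\in\,]2,r(K)[$ and any solution. A slow cell with label $j$ has $c_j\leq\rho$, so $K\notin A_j$. By Lemma \ref{detect}, only finitely many slow cells are active. Fix $\gamma\in\,]0,1[$, and let $t$ be so large that all of them satisfy $T_n\leq t^\gamma$.

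Consider a cell with $T_n>t^\gamma$ such that $R_n$ does not vanish identically on $[t,2t]$. If it is not slow, then $w_n<t^{-\gamma\rho}$. If it is slow, it is not active, so $s_n>t$ and $w_n\leq t^{-2K}\leq t^{-\gamma\rho}$. The sum of all these $w_n$ is therefore at most $2t^{-\gamma\rho}$. In (\ref{rec}), we apply (\ref{ramp}) to these cells, and (\ref{share}) to $\Pi$ and to the cells with $T_n\leq t^\gamma$. We get
\[
4^KW(2t)\leq\big(1+Ct^{-2/3}+Ct^{\gamma-1}\big)W(t)+Ct^{-\gamma\rho}.
\]
Since $\gamma\rho<2K$, iteration gives $W(t)=O(t^{-\gamma\rho})$. Letting $\gamma\to1$ and $\rho\to r(K)$, we obtain $r_\Phi(K)\geq r(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Construct $\Phi$ from $A_j=A$ and $f_j(t)=\max(\sqrt{f(t)}/t,\,t^{-3})$ for all $j$. Then $f_j(t)=o(t^{-2})$ and $f_j/f\to+\infty$, so i) follows from Lemma \ref{slow}.

Let $K>3$, $K\notin A$, and take any solution. With $\rho=3$, every cell is slow. By Lemma \ref{detect}, there is $N$ such that no cell $n>N$ is active. By (\ref{ramp}), along the solution,
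\[
\Phi\leq C\Pi+\sum_{n\leq N}R_n+C\sum_{n>N}w_n\mathbf 1_{[1,s_n]} .
\]
By (\ref{id}) and (\ref{share}), the nondecreasing function $F(t)=t^{2K}W(t)$ satisfies
\[
F(2t)\leq(1+Ct^{-2/3})F(t)+C\sum_{n>N}w_n\int_t^{2t}s^{2K-1}\mathbf 1_{[1,s_n]}(s)\,ds .
\]
The sum of the last term over $t=2^i$, $i\geq0$, is at most $C\sum w_ns_n^{2K}=C\sum2^{-n}$. Hence $F$ is bounded and has a finite limit. This limit is at least $W(1)$, which is positive for a nonconstant solution.
\end{proof}

It remains to establish the property of $\mu$ used in the definition of the cells. It rests on Sonine's classical integral for Bessel functions \cite[Section 12.11]{Wa}.

\begin{lemma}\label{mu}
The function $\mu$ is strictly decreasing on $]3,+\infty[$, with values in $]0,1[$.
\end{lemma}

\begin{proof}
For $k>0$, let $\Omega_k$ be the regular solution of $v''+\frac ksv'+v=0$ with $v(0)=1$. In Pochhammer's notation,
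\[
\Omega_k(s)=\sum_{m\geq0}\frac{(-s^2/4)^m}{m!\,(\frac{k+1}2)_m}.
\]
Comparing coefficients, we see that
\[
\Omega_K+\frac{s}{K-1}\Omega_K'=\Omega_{K-2},\qquad\Omega_{K-2}'=-\frac s{K-1}\Omega_K .
\]
The function $\phi_K$ equals $\Omega_K$ up to its first zero $S$, and no force acts afterwards. Hence $-\mu(K)=\frac S{K-1}\Omega_K'(S)=\Omega_{K-2}(S)<0$. The function $v=\Omega_{K-2}$ decreases on $[0,S]$ and has $v'(S)=0$, and $v^2+v'^2$ is strictly decreasing. So $\mu(K)<1$ and $-\mu(K)=\min\Omega_{K-2}$.

For $l>k$, Sonine's formula, which can be checked term by term, reads
\[
\Omega_l(s)=\int_0^1\Omega_k(s\sqrt u)\,p(u)\,du,
\]
where $p$ is the probability density proportional to $u^{(k-1)/2}(1-u)^{(l-k)/2-1}$. Since $\Omega_k$ exceeds its minimum near $0$, we get $\Omega_l(s)>\min\Omega_k$ for every $s$. Taking $k=K-2$, $l=K'-2$ with $K'>K$, and a point $s$ where $\Omega_l$ is minimal, we conclude that $\mu(K')<\mu(K)$.
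\end{proof}

\noindent\textbf{Conclusion:} On a separable infinite dimensional Hilbert space, convexity and a Lipschitz gradient impose no relation between the decay exponents of (\ref{E}) for different values of $K>3$, apart from measurability. Even when all solutions have the fastest possible decay for every $K$ but one, a prescribed improvement of Theorem \ref{thM} can fail for the remaining value. Our construction uses infinitely many dimensions and a large set of minimizers. We do not know whether $r_\Phi$ must be nondecreasing when $\mathcal H$ is finite dimensional, or when the minimizer is unique.

\begin{thebibliography}{99}

\bibitem{ACPR} Attouch H, Chbani Z, Peypouquet J, Redont P. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math Program 2018; 168: 123-175.

\bibitem{ADR} Aujol JF, Dossal C, Rondepierre A. Optimal convergence rates for Nesterov acceleration. SIAM J Optim 2019; 29: 3131-3153.

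\bibitem{BFN} Bo\c{t} RI, Fadili J, Nguyen DK. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.

\bibitem{CEG} Cabot A, Engler H, Gadat S. On the long time behavior of second order differential equations with asymptotically small dissipation. Trans Amer Math Soc 2009; 361: 5983-6017.

\bibitem{JR} Jang U, Ryu EK. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

\bibitem{Ke} Kechris AS. Classical Descriptive Set Theory. New York: Springer, 1995.

\bibitem{May} May R. Asymptotic for a second-order evolution equation with convex potential and vanishing damping term. Turk J Math 2017; 41: 681-685. arXiv:1509.05598.

\bibitem{SW} Siegel JW, Wojtowytsch S. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.

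\bibitem{SBC} Su W, Boyd S, Cand\`es EJ. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J Mach Learn Res 2016; 17(153): 1-43.

\bibitem{Wa} Watson GN. A Treatise on the Theory of Bessel Functions. 2nd ed. Cambridge: Cambridge University Press, 1944.

\bibitem{Y} Yang Y, Dai X, Deng W, Shi Y, Xu F, Wu T. No universal remainder rate for Chambolle-Dossal acceleration. arXiv:2609.31557, 2026.

\end{thebibliography}
\end{document}
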